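# A short proof of instrument validity in almost exact Mendelian randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Within-family Mendelian randomization uses the allele that a parent transmits to a child as an instrumental variable. Tudball, Davey Smith and Zhao (2022) gave two conditions under which this instrument is valid, arguing that every path from the allele to the potential outcome is blocked in a large causal graph. We prove their theorem, under the same assumptions, without blocking any path. Their second condition forces every pleiotropic locus into the adjustment set, and exogeneity then follows from one conditional probability. The same argument shows that the two conditions are necessary and gives a direct proof of the companion theorem on flanking markers.

## 1. Introduction

### 1.1. A brief history of conditioning on parents

Mendelian randomization (MR) treats inheritance as an experiment from which the effect of an exposure on an outcome can be learned (Davey Smith and Ebrahim, 2003). The randomization happens within families, so it is natural to hold the parents' genotypes fixed. This is the principle of the transmission disequilibrium test (Spielman, McGinnis and Ewens, 1993) and of later family-based association tests (Rabinowitz and Laird, 2000). Bates et al. (2020) gave it a causal formulation. They also localized causal variants by fixing the child's alleles outside a window.

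Tudball, Davey Smith and Zhao (2022), henceforth TDZ, developed these ideas into a randomization test for MR. The test rests on their Theorem 1, which gives conditions on an adjustment set under which a transmitted allele is a valid instrument. Their Theorem 2 constructs such a set from two flanking markers.

### 1.2. Towards a proof without path blocking

The only proof of Theorem 1 that we know is the original one. It is brief on the page, but it has three ingredients:

1. a proposition that the instrument is independent of the confounders, given the mother's alleles at the same locus;
2. a division of all paths to the potential outcome into confounding and pleiotropic paths, with a reason why each kind is blocked;
3. the theorem that d-separation implies conditional independence.

The second ingredient also leaves a check to the reader. The adjustment set contains some of the child's alleles. These are colliders, and conditioning on them opens paths that the proposition does not cover. TDZ examine such paths in a three-locus example.

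### 1.3. Contributions of this note

The proof in Section 3.2 uses none of these ingredients. It starts from the observation that the hypotheses put every pleiotropic locus in the adjustment set. Once we fix the adjustment variables and everything external to the mother's meiosis, the potential outcome is therefore a constant. It remains only to notice that fixing the external variables leaves the propensity score unchanged. Population structure, assortative mating, dynastic effects and colliders need no separate treatment.

Conditioning on everything except the randomizing device is the standard method of randomization inference (see Zhang and Zhao, 2023). Its closest use is by Bates et al. (2020), who model meiosis as independent noise and condition on all the parental haplotypes. Our probability calculation is an instance of the weak union rule (Dawid, 1979). What we add is the reduction of TDZ's theorem to this calculation, together with the converse.

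Section 3.3 treats flanking markers, and Section 3.4 examines the faithfulness assumption. Neither section is needed for the main theorem.

## 2. Background

### 2.1. Causal inference preliminaries

Let $D$ be the exposure, and let $Y(d)$ be the potential outcome when the exposure is set to $d$.

**Definition 1.** A binary variable $X$ is a *valid instrument given* $W$ if it satisfies:

1. Relevance: $X\not\perp D\mid W$.
2. Exogeneity: $X\perp Y(d)\mid W$ for every $d$.
3. Exclusion restriction: $Y(x,d)=Y(d)$ for every $x$ and $d$.

We will verify exogeneity by the following form of the tower rule:

> (T) If $W$ and $V$ are functions of $G$, and $\mathbb P(X=1\mid G)$ is a function of $W$, then $X\perp V\mid W$.

Indeed, averaging given $(W,V)$ shows that $\mathbb P(X=1\mid W,V)$ is that same function of $W$.

### 2.2. Genetic preliminaries

Let $\mathcal J=\{1,\dots,p\}$ index the loci of a chromosome. The mother's alleles at locus $k$ are $M_k=(M_k^m,M_k^f)\in\{0,1\}^2$. She transmits the allele

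$$
X_k=M_k^{U_k}\oplus E_k. \tag{1}
$$

Here $U_k\in\{m,f\}$ is the meiosis indicator, the $E_k$ are independent Bernoulli$(\epsilon)$ mutation indicators, and $\oplus$ is addition modulo 2. The distribution of $U=(U_1,\dots,U_p)$ is arbitrary. Likewise, the father has alleles $F_k$ and meiosis indicators $U^f$, and he transmits $Z_k^f$. When the mating indicator $S$ equals 1, the child has genotype $Z_k=X_k+Z_k^f$.

A set used as a subscript selects a subvector. TDZ write $Z_k^m$, $M_k^{mf}$ and $U^m$ for our $X_k$, $M_k$ and $U$.

## 3. Validity of a transmitted allele

### 3.1. The causal model

Let $\mathcal J_y$ be the set of pleiotropic loci, which affect the outcome directly. Let $\mathcal J_d$ be the set of other loci that affect the exposure. Write $A$ for ancestry, $C^m$ and $C^f$ for the parental phenotypes, and $C$ for an environmental confounder. The graph of TDZ (Section 3.1) is as follows.

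| Node | Parents in the graph |
|---|---|
| $A,\ C,\ U,\ U^f$ | none |
| $M,\ F$ | $A$ |
| $C^m$ | $A,\ M$ |
| $C^f$ | $A,\ F$ |
| $S$ | $C^m,\ C^f$ |
| $X_k$ | $M_k,\ U$ |
| $Z_k^f$ | $F_k,\ U^f$ |
| $Z_k$ | $X_k,\ Z_k^f,\ S$ |
| $D$ | $A,\ C^m,\ C^f,\ C,\ Z_{\mathcal J_d}$, and possibly part of $Z_{\mathcal J_y}$ |
| $Y(d)$ | $A,\ C^m,\ C^f,\ C,\ Z_{\mathcal J_y}$ |

Each node is a function of its parents and its own independent noise. For a fixed $d$, every distribution that factorizes according to the graph can be represented in this way.

Let $H$ collect everything external to the mother's meiosis: the variables $A,C,M,F,C^m,C^f,S,U^f,Z^f$ and the noise terms of $D$ and $Y(d)$. By construction,

$$
(U,E)\perp H,\qquad Y(d)\ \text{is a function of}\ (H,X_{\mathcal J_y}). \tag{2}
$$

Both statements survive conditioning on an event determined by $H$. As in TDZ, all probabilities from now on are conditional on $S=1$.

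TDZ also assume throughout that the distribution is faithful to the graph. Our main proof uses only the following part of that assumption.

**Assumption 1 (faithfulness).** If two nodes are joined by a path that has no collider and avoids the conditioning set, then they are conditionally dependent.

### 3.2. Conditions for identification

Fix a locus $j$ and a set $\mathcal B\subseteq\mathcal J\setminus\{j\}$. The adjustment variables are

$$
W_{\mathcal B}=(M_j,\ M_{\mathcal B},\ X_{\mathcal B}).
$$

**Theorem 1** (TDZ, Theorem 1). *In the model of Section 3.1, suppose that*

(i) $X_j\not\perp X_{\mathcal J_d}\mid W_{\mathcal B}$;

(ii) $X_j\perp X_{\mathcal J_y}\mid W_{\mathcal B}$.

*Then $X_j$ is a valid instrument given $W_{\mathcal B}$.*

*Proof.* Given $W_{\mathcal B}$, the allele $X_j$ is dependent on every $X_k$ with $k\notin\mathcal B$. For $k\ne j$ this is faithfulness along $X_j\leftarrow U\to X_k$. For $k=j$ it holds because, by (i), $X_j$ is not a function of $W_{\mathcal B}$. Thus (ii) forces $\mathcal J_y\subseteq\mathcal B$. In particular $j\notin\mathcal J_y$, which gives the exclusion restriction.

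By (i), some $k\in\mathcal J_d$ lies outside $\mathcal B$. Faithfulness along $X_j\leftarrow U\to X_k\to Z_k\to D$, or along $X_j\to Z_j\to D$ if $k=j$, gives relevance.

Finally, by (1) and $(U,E)\perp H$, the numerator and denominator of

$$
\mathbb P(X_j=1\mid H,\ X_{\mathcal B}=x)
=\frac{\mathbb P(X_j=1,\ X_{\mathcal B}=x\mid H)}{\mathbb P(X_{\mathcal B}=x\mid H)} \tag{3}
$$

depend on $H$ only through $(M_j,M_{\mathcal B})$. So $\mathbb P(X_j=1\mid H,X_{\mathcal B})$ is a function of $W_{\mathcal B}$. Since $\mathcal J_y\subseteq\mathcal B$, both $Y(d)$ and $W_{\mathcal B}$ are functions of $(H,X_{\mathcal B})$, and (T) gives exogeneity. ∎

The proof also identifies all the valid adjustment sets of this form.

**Corollary 1.** *In the model of Section 3.1, the following are equivalent:*

(a) *conditions* (i) *and* (ii) *hold;*

(b) $\mathcal J_y\subseteq\mathcal B$ *and* $\mathcal J_d\not\subseteq\mathcal B$;

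(c) *$X_j$ is a valid instrument given $W_{\mathcal B}$.*

*Proof.* We have just shown (a) ⇒ (b) ⇒ (c). Assume (c). A locus $k\in\mathcal J_y\setminus\mathcal B$ would contradict exogeneity, by the path used for relevance with $Y(d)$ in place of $D$. Hence $\mathcal J_y\subseteq\mathcal B$, and (ii) is trivial.

If also $\mathcal J_d\subseteq\mathcal B$, then $D$ would be a function of $(H,X_{\mathcal B})$, and (3) and (T) would contradict relevance. So some $k\in\mathcal J_d$ lies outside $\mathcal B$. A relevant instrument is not a function of $W_{\mathcal B}$, so the first step of the previous proof gives $X_j\not\perp X_k\mid W_{\mathcal B}$. This proves (i). ∎

### 3.3. Flanking markers under Markovian structure

In Haldane's (1919) model, the node $U$ becomes a Markov chain $U_1\to\cdots\to U_p$, with arrows $U_k\to X_k$. TDZ observed that, without mutation, two heterozygous markers can then stand in for all the loci beyond them. Let $b_1<j<b_2$ and $\mathcal A=\{b_1+1,\dots,b_2-1\}$. Restrict attention to mothers who are heterozygous at $b_1$ and $b_2$. This event is determined by $H$, so (2) still holds.

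**Theorem 2** (TDZ, Theorem 2). *Suppose that $U$ is a Markov chain, $\epsilon=0$, $\mathcal A\cap\mathcal J_d\ne\emptyset$ and $\mathcal A\cap\mathcal J_y=\emptyset$. Then $X_j$ is a valid instrument given $W=W_{\{b_1,b_2\}}$. Faithfulness is needed only for relevance.*

*Proof.* The exclusion restriction holds because $j\in\mathcal A$. At a heterozygous locus the transmitted allele reveals the meiosis indicator, so $U_{b_1}$ and $U_{b_2}$ are functions of $W$. By $U\perp H$ and the Markov property,

$$
\mathbb P(X_j=1\mid H,\ U_{\mathcal J\setminus\mathcal A})
=\sum_{u\in\{m,f\}}M_j^u\ \mathbb P(U_j=u\mid U_{b_1},U_{b_2}), \tag{4}
$$

which is a function of $W$. Both $W$ and $Y(d)$ are functions of $(H,U_{\mathcal J\setminus\mathcal A})$, so (T) gives exogeneity.

For relevance, take $k\in\mathcal A\cap\mathcal J_d$. Consider the path that goes from $X_j$ to $U_j$, follows the chain to $U_k$, and ends with $U_k\to X_k\to Z_k\to D$. If $k=j$, use $X_j\to Z_j\to D$ instead. The path has no collider and avoids $W$, $U_{b_1}$ and $U_{b_2}$, so faithfulness applies. ∎

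### 3.4. The role of faithfulness

Deterministic relations can conflict with unrestricted faithfulness, so we record which instances were used. Theorem 1 uses the path from $X_j$ to a pleiotropic allele outside $\mathcal B$, and one path from $X_j$ to $D$. The original proof needs the same instances. In particular, it infers from (ii) that $X_j\leftarrow U\to X_k\to Z_k\to Y(d)$ is blocked, which happens only if $k\in\mathcal B$.

Theorem 2 uses only the path to $D$. Its exogeneity comes from a deterministic relation that the graph does not display, which is why we did not deduce it from Theorem 1.

Faithfulness cannot simply be deleted from either theorem.

**Example 1.** Take two loci, with $j=1$, $\mathcal B=\emptyset$, $\epsilon=0$, $S=1$ and all paternal alleles equal to 0. Let $M_1=(1,0)$, $M_2=(R,1-R)$ and $C^m=R$, where $R$ is a fair coin. Let $U_1$ be uniform, and let $U_2$ copy it with probability $0.9$. Then $X_1=\mathbf 1\{U_1=m\}$, while $X_2$ is a fair coin independent of $U$.

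With $\mathcal J_d=\{1\}$ and $\mathcal J_y=\{2\}$, conditions (i) and (ii) hold. Yet the outcome

$$
Y(d)=\mathbf 1\{Z_2=C^m\}=\mathbf 1\{U_2=m\}
$$

agrees with $X_1$ with probability $0.9$, so exogeneity fails.

For Theorem 2, add two flanking loci with maternal alleles $(1,0)$ and extend the chain to them. Take $\mathcal J_d=\{2\}$, $\mathcal J_y=\emptyset$ and $D=Z_2$. Then $D$ is independent of $U$, while $(X_1,W)$ is a function of $U$. Relevance fails.

The calculation (3) still applies when faithfulness is dropped and some pleiotropic loci lie outside $\mathcal B$.

**Proposition 1.** *Assume* (i) *and* (ii)*, but not faithfulness. Then the exclusion restriction holds, and $X_j\perp M_{\mathcal J_y}\mid W_{\mathcal B}$. Exogeneity holds whenever this independence and* (ii) *hold jointly, that is,*

$$
X_j\perp(M_{\mathcal J_y},X_{\mathcal J_y})\mid W_{\mathcal B}. \tag{5}
$$

*Proof.* If $j\in\mathcal J_y$, then (ii) would make $X_j$ a function of $W_{\mathcal B}$, contrary to (i). The second claim follows from (3) and (T), because $M$ is part of $H$.

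Put $\mathcal K=\mathcal B\cup\mathcal J_y$. Applying (3) to $\mathcal K$ and then using (5) gives

$$
\mathbb P(X_j=1\mid H,X_{\mathcal K})=\mathbb P(X_j=1\mid W_{\mathcal K})=\mathbb P(X_j=1\mid W_{\mathcal B}).
$$

Now (2) and (T) give exogeneity. ∎

The passage from two separate independences to (5) is called *composition*. It holds for any distribution that is faithful to a directed acyclic graph (see Sadeghi, 2017, Section 2.3). Exogeneity therefore does not depend on drawing $U$ as a single node.

## 4. Discussion

For an adjustment set containing the pleiotropic loci, exogeneity uses only (1) and (2). The dependence among the components of $H$ plays no part. Further ancestral or social mechanisms can be added without changing the argument, provided that (2) still holds. Selection on the transmitted alleles is not covered, because it can destroy the independence in (2).

Corollary 1 also makes precise the trade-off that TDZ describe between removing pleiotropy and retaining relevance. Under faithfulness, one must adjust for every pleiotropic locus and leave at least one locus of $\mathcal J_d$ unadjusted. Adjusting for less requires structure beyond the graph, such as that used in Theorem 2.

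## Appendix A. Computing the randomization distribution

The remaining theorem of TDZ evaluates the propensity score (3) when $U$ is a Markov chain with $U_1$ uniform. It is the classical forward–backward formula (see Rabiner, 1989), which we derive in matrix form for completeness.

Let $\mathcal B=\{1,\dots,l\}\cup\{h,\dots,p\}$ with $l<j<h$. Let $T_k$ be the transition matrix from $U_{k-1}$ to $U_k$. For $k\in\mathcal B$, let $G_k$ be the diagonal matrix whose entry at $u$ is $1-\epsilon$ if $M_k^u=x_k$, and $\epsilon$ otherwise. The forward and backward weights are

$$
\alpha_l=(\tfrac12,\tfrac12)\,G_1T_2G_2\cdots T_lG_l,
\qquad
\beta_{h-1}=T_hG_h\cdots T_pG_p\,(1,1)^{\top}.
$$

**Theorem 3** (TDZ, Theorem 3). *As a function of $u\in\{m,f\}$,*

$$
\mathbb P(U_j=u\mid M_j,M_{\mathcal B},X_{\mathcal B}=x_{\mathcal B})
\ \propto\
(\alpha_lT_{l+1}\cdots T_j)(u)\ (T_{j+1}\cdots T_{h-1}\beta_{h-1})(u).
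$$

*Proof.* By (1) and (2),

$$
\mathbb P\big(U=(u_1,\dots,u_p),\ X_{\mathcal B}=x_{\mathcal B}\mid M_j,M_{\mathcal B}\big)
=\frac12\prod_{k=2}^pT_k(u_{k-1},u_k)\prod_{k\in\mathcal B}G_k(u_k,u_k).
$$

Fix $u_j=u$. Summing over $u_1,\dots,u_{j-1}$ gives the first factor, and summing over $u_{j+1},\dots,u_p$ gives the second. ∎
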